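\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Optimal $H_\infty$ control at polynomial cost]{Optimal $H_\infty$ control at polynomial cost for reaction-diffusion equations with matched disturbances on an interval or a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable manifold method yields an optimal $H_\infty$ feedback where the stable manifold of the characteristic system is a graph over the state space. We remove this restriction for scalar reaction-diffusion equations on an interval or a square, with a dissipative polynomial nonlinearity and disturbances that enter through the control channel. The control acts on an arbitrary open box, or through finitely many actuators satisfying a coercivity condition. The viscosity, the discount factor $\alpha>0$ and the attenuation level $\gamma>1$ are arbitrary. We first show that, on every ball of $L^\infty$, the value function of the infinite-dimensional Hamilton-Jacobi-Isaacs equation is a minimum over finitely many real parameters, which are coordinates on a global pseudo-stable manifold. Secondly, we compute this function with uniform error $\varepsilon$ in $O(\varepsilon^{-C})$ operations on real numbers, and by a ReLU network of that size. The exponent depends on the equation and the ball, and no smoothness or convexity of the value function is assumed. Thirdly, we construct a sampled feedback of polynomial cost that is $\varepsilon$-optimal against disturbances of any prescribed amplitude. Finally, for the one-dimensional Allen-Cahn equation, with $\alpha$ in an explicit range and $\gamma$ close to $1$, we prove that the value function has a shock and that Lipschitz feedback laws cannot approach the optimum uniformly in the initial state.
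\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Optimal $H_\infty$ feedback for a nonlinear system is determined by a Hamilton-Jacobi-Isaacs (HJI) equation on its state space. When the system is a parabolic partial differential equation, this space has infinite dimension. Such problems, and the Allen-Cahn equation in particular, are standard tests for methods that aim to overcome the curse of dimensionality. They have been treated by polynomial and tensor approximations \cite{KK,KKK,DKK,CK} and by neural networks (NNs) \cite{NGK,KW}.

The stable manifold method \cite{vdS,SvdS} obtains the gradient of the solution from trajectories of the characteristic system. It was combined with deep learning in \cite{Chen}. Chen, Wang and Zhou \cite{CWZ} extended it to discounted $H_\infty$ control and applied it to a discretized Allen-Cahn equation. Their existence result concerns a neighborhood of the equilibrium. On the larger domain where the controller is used, they assume that the value function is differentiable \cite[Remark 4.2]{CWZ} and that a sufficiently accurate NN has been found. This leaves two questions. What replaces the stable manifold when the value function has shocks, that is, points of nondifferentiability? Can the problem then be solved at a cost that is polynomial in the accuracy?

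The available complexity results do not answer the second question. Polynomial or dimension-independent NN constructions are known for certain state-independent Hamiltonians \cite{DLM}, for costs that are convex in the control \cite{KG}, and for open-loop games with polynomially many admissible controls \cite{RZ}. The last work covers Galerkin approximations of parabolic equations. For nonsmooth value functions in finite dimensions, \cite{KV} gives error bounds for smooth feedback laws. A Galerkin reduction followed by dynamic programming on a grid has a cost that is exponential in the number of modes, and this number grows as the error tends to zero. Finite smoothness of a functional does not remove the difficulty \cite{LS}. One can also minimize over the initial costate of a characteristic \cite{CDOY,YD}, but this is a nonconvex search in the dimension of the state space.

Our approach uses the theory of inertial manifolds \cite{FST}, in the weighted $L^2$ form of \cite{Mik,Zelik}. Mielke \cite{Mielke} developed such manifolds for elliptic equations in a strip, which, like the characteristic system, are ill posed as initial value problems. In optimal control, approximate inertial manifolds and related constructions have been used to build reduced models \cite{IK,CL}. We construct an exact manifold for the state and the costate together, and use it to find global minimizers.

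\subsection{Main contributions}
We consider the equation
$$X_t=\sigma\Delta X+f(X)+u+d$$
on $(-1,1)$ or $(-1,1)^2$, where $f$ is a dissipative polynomial. The control $u$ and the disturbance $d$ act through the same actuators. The precise assumptions are $(\mathbf C_1)$--$(\mathbf C_2)$ below, and they include the parabolic problem of \cite[Section 7]{CWZ}. For $\gamma>1$ the game reduces to an optimal control problem, which is in general nonconvex. Let $V$ be its value function.

\begin{enumerate}
\item[(1)] On each ball of $L^\infty$ there is an integer $k$ such that
$$V(x)=\min_{\theta\in\Theta}S(x,\theta),\qquad \Theta\subset\mathbb R^k\ \text{a cube}.$$
Here $\theta$ consists of the first $k$ Fourier coefficients of the initial costate, and $S$ is evaluated by a contraction with ratio $1/2$. Geometrically, the relevant characteristics lie on a Lipschitz graph over $(x,\theta)$, whether or not they form a graph over $x$. See Theorem \ref{t:manifold}. The reduction rests on a bound for the optimal costate that is independent of the time horizon.

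\item[(2)] On the same ball, $V$ can be computed with error $\varepsilon$ in $C\varepsilon^{-C}$ real operations, and it is uniformly approximated by a ReLU network of that size with explicit weights. See Theorem \ref{t:main}. The constant $C$ depends on the equation and the ball. When the control acts on an open box, we need no smallness, stabilizability or regularity assumption. To our knowledge, no polynomial bound was known for the global solution of these nonconvex problems.

\item[(3)] A sampled state feedback of polynomial cost keeps the performance below $V(x)+\varepsilon$ for a class of disturbances that contains all those of a prescribed amplitude. No state feedback can guarantee less than $V(x)$ on that class. See Theorem \ref{t:feedback}.

\item[(4)] Shocks occur in the Allen-Cahn problem itself. For the viscosity and the discount factors used in \cite{CWZ}, and for $\gamma$ sufficiently close to $1$, the function $V$ fails to be differentiable near the origin. Moreover, all Lipschitz feedback laws lose a fixed amount of performance at some initial state. See Theorem \ref{t:shock}.
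\end{enumerate}

\subsection{Outline}
Section \ref{s:setting} formulates the problem. Section \ref{s:bounds} bounds the optimal costate, and Section \ref{s:manifold} constructs the manifold. The algorithm is analyzed in Section \ref{s:algorithm} and the controller in Section \ref{s:controller}. Section \ref{s:AC} treats the Allen-Cahn equation.

\section{Discounted HJI equation for parabolic systems}\label{s:setting}
In this section, we state the assumptions and collect estimates for the state equation.

Let $\Omega=(-1,1)^\nu$ with $\nu\in\{1,2\}$, and let $H=L^2(\Omega)$ with norm $\|\cdot\|$. We write $|\cdot|_\infty$ for the supremum norm. Let $A=-\sigma\Delta$, $\sigma>0$, with Dirichlet boundary conditions. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal trigonometric eigenfunctions $e_j$. Consider
\begin{equation}\label{e:system}
\dot X=-AX+f(X)+u+d,\qquad X(0)=x,
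\end{equation}
where $u(t)$ and $d(t)$ belong to a closed subspace $\mathcal U\subset H$. Let $B$ be the orthogonal projection onto $\mathcal U$. We assume the following throughout.
\begin{enumerate}
\item[$(\mathbf C_1)$] $f$ is a polynomial of odd degree at least $3$, with negative leading coefficient and $f(0)=0$. We put $a=\max\{0,\max f'\}$.
\item[$(\mathbf C_2)$] One of the following holds.
\begin{enumerate}
\item[(a)] $\mathcal U=L^2(\omega)$ for a nonempty open box $\omega\subset\Omega$.
\item[(b)] $\mathcal U$ is spanned by the indicator functions of finitely many disjoint boxes, and
\begin{equation}\label{e:coercive}
\sigma\|\nabla y\|^2>(a-\alpha)\|y\|^2\quad\text{for all }y\in H^1_0(\Omega)\setminus\{0\}\text{ with }By=0.
\end{equation}
\end{enumerate}
\end{enumerate}
Here $\alpha>0$ is the discount factor. In both cases $|By|_\infty\le|y|_\infty$.

For $\gamma>1$, the performance function is
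$$J(x,u,d)=\int_0^\infty e^{-\alpha t}\big(\|X\|^2+\|u\|^2-\gamma^2\|d\|^2\big)dt.$$
Put $\kappa=1-\gamma^{-2}$. The associated HJI equation is
\begin{equation}\label{e:HJI}
\langle\nabla V,-Ax+f(x)\rangle-\frac\kappa4\|B\nabla V\|^2+\|x\|^2-\alpha V=0.
\end{equation}
It is also the Bellman equation of the problem
\begin{equation}\label{e:reduced}
\dot X=-AX+f(X)+v,\qquad I_T(x,v)=\int_0^Te^{-\alpha t}\Big(\|X\|^2+\frac1\kappa\|v\|^2\Big)dt,
\end{equation}
with $v(t)\in\mathcal U$ and $T=\infty$. We define
$$V_T(x)=\inf_vI_T(x,v),\qquad V=V_\infty,$$
and use only this variational definition of the solution of \eqref{e:HJI}. Expanding the squares gives
\begin{equation}\label{e:square}
\|u\|^2-\gamma^2\|d\|^2=\frac1\kappa\|u+d\|^2-\Big(\gamma^2+\frac1\kappa\Big)\|d+\gamma^{-2}u\|^2 .
\end{equation}
Thus, against any state feedback, the disturbance $d=-\gamma^{-2}u$ gives
\begin{equation}\label{e:lower}
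J(x,u,d)=I_\infty(x,\kappa u)\ge V(x).
\end{equation}
Sections \ref{s:bounds}--\ref{s:algorithm} also apply with $\kappa=1$, which is the problem without disturbances.

By \emph{the data} we mean $\nu,\sigma,f,\mathcal U,\alpha,\gamma$. For $x\in H$ and $v\in L^2_{\rm loc}([0,\infty);H)$, the state equation in \eqref{e:reduced} has a unique global solution, since $f'\le a$. Recall that
\begin{equation}\label{e:heat}
\|e^{-tA}\|_{L^2\to L^q}\le Ct^{-\frac\nu2(\frac12-\frac1q)},\qquad 2\le q\le\infty.
\end{equation}

\begin{lemma}\label{l:state}
Solutions of the state equation in \eqref{e:reduced} have the following properties.
\begin{enumerate}
\item[(i)] $|X(t)|\le e^{t(a-A)}|x|+\int_0^te^{(t-s)(a-A)}|v(s)|\,ds$ pointwise.
\item[(ii)] Two solutions satisfy $\|X(t)-X'(t)\|\le e^{at}\big(\|x-x'\|+\int_0^t\|v-v'\|\,ds\big)$.
\item[(iii)] If $|x|_\infty\le N$ and $|v|\le\min\{-f(N),f(-N)\}$, then $|X|\le N$.
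\item[(iv)] $V_T(x)\le V(x)\le C(1+\|x\|)$, where $C$ depends only on the data.
\item[(v)] Suppose that $\|x\|\le r_0$ and
$$\int_j^{j+1}\|v\|^2dt\le C_1(1+\|X(j)\|),\qquad j=0,1,2,\dots$$
Then $\|X(t)\|\le r_1$ for $t\ge0$ and $\|\nabla X(t)\|\le r_1$ for $t\ge1$, where $r_1$ depends only on the data, $r_0$ and $C_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (iii) follow from the comparison principle, and (ii) from $f'\le a$. Since $sf(s)\le C-cs^4$, we have
\begin{equation}\label{e:energy}
\frac d{dt}\|X\|^2+2\sigma\|\nabla X\|^2\le C-c\|X\|^4+\|v\|^2 .
\end{equation}
Wherever $y(t)=\|X(t)\|^2-\int_0^t\|v\|^2$ is positive, it satisfies $\dot y\le C-cy^2$. Hence
\begin{equation}\label{e:absorb}
\|X(t)\|^2\le C+\min\{\|x\|^2,C/t\}+\int_0^t\|v\|^2ds .
\end{equation}
The minimum is at most $C\|x\|t^{-1/2}$, so $v=0$ gives (iv).

In (v), inequality \eqref{e:absorb} yields $\|X(j+1)\|^2\le C+C_1(1+\|X(j)\|)$. This bounds the sequence $\|X(j)\|$, and \eqref{e:absorb} then bounds $\|X(t)\|$ at intermediate times. By \eqref{e:energy}, the integrals of $\|\nabla X\|^2$ over unit intervals are bounded. Testing the equation with $-\Delta X$ gives $\frac d{dt}\|\nabla X\|^2\le2a\|\nabla X\|^2+C\|v\|^2$, and the uniform Gronwall lemma concludes the proof.
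\end{proof}

\section{Uniform bound for the optimal costate}\label{s:bounds}
The state and costate equations of the characteristic system of \eqref{e:HJI} are
\begin{equation}\label{e:char}
\left\{\begin{array}{l}
\dot X=-AX+f(X)-\frac\kappa2Bp,\\[2pt]
\dot p=Ap+(\alpha-f'(X))p-2X.
\end{array}\right.
\end{equation}
Gronwall's inequality alone bounds $p$ by $e^{CT}$ on a horizon $T$. With this bound, the integer $k$ of Section \ref{s:manifold} would grow exponentially in $T$. In this section, we obtain a bound independent of $T$ by reading the costate from the control, as is done in turnpike theory \cite{PZ}.

We use the following case of the observability estimate of Phung and Wang \cite[Theorem 1.1 and the constant in its proof]{PW}.

\begin{theorem}[\cite{PW}]\label{t:obs}
Let $\Omega\subset\mathbb R^\nu$, $\nu\le2$, be bounded, open and convex, and let $\omega\subset\Omega$ be open and nonempty. If $\dot y=-Ay+cy$ on $(0,1)$ and $\|c\|_{L^\infty(0,1;L^4)}\le R$, then
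$$\|y(1)\|\le C(\Omega,\omega,\sigma,R)\,\|y\|_{L^2(\omega\times(0,1))}.$$
\end{theorem}

\begin{prop}\label{p:costate}
For each $r>0$ there is $M$, depending only on $r$ and the data, with the following property. Let $T<\infty$, $x\in L^\infty(\Omega)$ and $\|x\|\le r$. Then $I_T(x,\cdot)$ has a minimizer. Every minimizer is of the form $v=-\frac\kappa2Bp$, where $(X,p)$ solves \eqref{e:char} and
$$X(0)=x,\qquad p(T)=0,\qquad |p|\le M\ \text{ on }\Omega\times[0,T].$$
\end{prop}
\begin{proof}
By Lemma \ref{l:state}(i) and \eqref{e:heat}, bounded sets of controls in $L^2(0,T;H)$ give bounded sets of states in $L^\infty(0,T;L^q)$ for every $q<\infty$. By parabolic compactness, these states are relatively compact in $L^q(\Omega\times(0,T))$, so a minimizer exists. Difference quotients of the state with respect to the control solve linear equations with potentials at most $a$. They obey the same bounds and converge to the solution of the linearized equation. The first variation then gives \eqref{e:char}, $p(T)=0$ and $v=-\frac\kappa2Bp$.

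Extend $v$ by zero after $T$. Dynamic programming and Lemma \ref{l:state}(iv) give
$$\int_t^{t+1}\|v\|^2ds\le e^\alpha V_{T-t}(X(t))\le C(1+\|X(t)\|),\qquad t\le T.$$
By Lemma \ref{l:state}(v), the quantities $\|X(t)\|$ and $\int_t^{t+1}\|v\|^2$ are bounded for $t\ge0$, and $\|\nabla X(t)\|$ is bounded for $t\ge1$. All bounds depend only on $r$ and the data.

We claim that $\|p(t)\|\le C$ for $1\le t\le T-1$. In case (a), write $p=p_1+p_2$ on $[t,t+1]$, where $p_1$ solves the costate equation with $p_1(t+1)=0$ and $p_2$ solves its homogeneous version. Since $f'\le a$, the norm of $p_1$ is bounded. The Sobolev embedding bounds $f'(X)$ in $L^\infty(t,t+1;L^4)$. Theorem \ref{t:obs}, with time reversed, gives
$$\|p_2(t)\|\le C\|Bp_2\|_{L^2(t,t+1;H)}\le C\big(1+\|v\|_{L^2(t,t+1;H)}\big)\le C.$$
In case (b), there are $K,\delta_0>0$ such that
\begin{equation}\label{e:K}
A+KB\ge a-\alpha+\delta_0 .
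\end{equation}
Otherwise there would be unit vectors $y_n$ with $\sigma\|\nabla y_n\|^2+n\|By_n\|^2\le a-\alpha+1/n$, and a limit point in $H$ would violate \eqref{e:coercive}. Now write the costate equation as
$$-\dot p+(A+KB+\alpha-f'(X))p=2X-\tfrac{2K}\kappa v.$$
It follows that $\|p(t)\|\le C\int_t^Te^{-\delta_0(s-t)}(\|X\|+\|v\|)ds\le C$. This proves the claim.

Finally, for $t<t'\le T$, the comparison principle gives
$$|p(t)|\le e^{(t'-t)(a-A)}|p(t')|+2\int_t^{t'}e^{(s-t)(a-A)}|X(s)|\,ds .$$
Take $t'=t+1$ if $t\le T-2$, and $t'=T$ otherwise. Since $t^{-\nu/4}$ is integrable at $0$, estimate \eqref{e:heat} with $q=\infty$ completes the proof.
\end{proof}

\section{Existence of a global pseudo-stable manifold}\label{s:manifold}
In this section, we parametrize the bounded characteristics by the initial state and finitely many further numbers.

\subsection{The truncated system}
Fix $\rho>0$ and $r\ge2\rho$. The value of $r$ will be chosen in Section \ref{s:controller}, in terms of $\rho$ and the data. Let $M$ be given by Proposition \ref{p:costate}, and choose $N\ge\rho$ with
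\begin{equation}\label{e:N}
\min\{-f(N),f(-N)\}\ge\rho+2M .
\end{equation}
The set $\mathcal X=\{x:\|x\|\le r,\ |x|_\infty\le N\}$ contains the ball $\{|x|_\infty\le\rho\}$. Until the end of Section \ref{s:controller}, constants depend only on $\rho$, $r$ and the data. Extending a minimizer of $I_T$ by zero and using Lemma \ref{l:state}(iii), we get
\begin{equation}\label{e:tail}
0\le V(x)-V_T(x)\le Ce^{-\alpha T},\qquad x\in\mathcal X.
\end{equation}

Write $[s]_N=\max\{-N,\min\{s,N\}\}$. For $z=(X,p)\in H^2:=H\times H$ put
$$F(z)=\Big(f([X]_N)-\tfrac\kappa2B[p]_M,\ \big(\alpha-f'([X]_N)\big)[p]_M-2[X]_N\Big).$$
This map is bounded on $H^2$ and has a global Lipschitz constant $L\ge1$. Where $|X|\le N$ and $|p|\le M$, system \eqref{e:char} coincides with
\begin{equation}\label{e:trunc}
\dot z=(-AX,Ap)+F(z).
\end{equation}

The gaps $\lambda_{j+1}-\lambda_j$ are unbounded. For $\nu=1$ we have $\lambda_j=\sigma\pi^2j^2/4$. For $\nu=2$ the eigenvalues are $\sigma\pi^2/4$ times sums of two squares, and these integers have density zero. Fix $k\ge1$ and $\mu$ with
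\begin{equation}\label{e:gap}
\lambda_{k+1}-\lambda_k\ge4L,\qquad \mu=\tfrac12(\lambda_k+\lambda_{k+1}).
\end{equation}
For $0<T\le\infty$, let $Z_T$ be the Hilbert space with norm
$$\|z\|_{Z_T}^2=\int_0^Te^{-2\mu t}\|z(t)\|^2dt .$$
For $(g,h)\in Z_T$, define $G_T(g,h)=(X,p)$ through its Fourier coefficients:
\begin{align*}
X_j(t)&=\int_0^te^{-\lambda_j(t-s)}g_j(s)\,ds&&\text{for all }j,\\
p_j(t)&=\int_0^te^{\lambda_j(t-s)}h_j(s)\,ds&&\text{for }j\le k,\\
p_j(t)&=-\int_t^Te^{\lambda_j(t-s)}h_j(s)\,ds&&\text{for }j>k.
\end{align*}
For $x\in H$ and $\theta\in\mathbb R^k$, let
$$z^0(x,\theta)(t)=\Big(e^{-tA}x,\ \sum_{j\le k}\theta_je^{\lambda_jt}e_j\Big).$$

\begin{lemma}\label{l:fixed}
The map $z\mapsto z^0(x,\theta)+G_TF(z)$ is a contraction of $Z_T$ with ratio $1/2$. Its fixed point $z_T(x,\theta)$ is a $1$-Lipschitz function of $(x,\theta)\in H\times\mathbb R^k$. Moreover,
\begin{equation}\label{e:Tinf}
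\|z_T(x,\theta)-z_\infty(x,\theta)\|_{Z_T}\le Ce^{-\mu T}.
\end{equation}
\end{lemma}
\begin{proof}
After multiplication by $e^{-\mu t}$, each component of $G_T$ is a convolution with a one-sided exponential. Its decay rate is $\mu+\lambda_j$ or $|\mu-\lambda_j|$, which is at least $2L$ by \eqref{e:gap}. Young's inequality gives $\|G_T\|\le1/(2L)$. For the same reason,
$$\|z^0(x,\theta)\|_{Z_T}^2\le\frac{\|x\|^2+|\theta|^2}{4L}.$$
This proves the first two assertions. On $(0,T)$, the function $z_\infty$ satisfies the equation of $z_T$ up to the term $G_\infty(1_{(T,\infty)}F(z_\infty))$. Since $F$ is bounded, this term has norm at most $Ce^{-\mu T}$, and \eqref{e:Tinf} follows.
\end{proof}

\subsection{Representation of the value function}
For $z=(X,p)\in Z_T$, define
$$v[z]=-\tfrac\kappa2B[p]_M,\qquad \mathcal C_T(z)=\int_0^Te^{-\alpha t}\Big(\|[X]_N\|^2+\frac1\kappa\|v[z]\|^2\Big)dt .$$
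For $T<\infty$ we have
\begin{equation}\label{e:CLip}
|\mathcal C_T(z)-\mathcal C_T(z')|\le Ce^{\mu T}\|z-z'\|_{Z_T}.
\end{equation}
Put $S_T(x,\theta)=\mathcal C_T(z_T(x,\theta))$ and $\Theta=[-2M,2M]^k$.

\begin{theorem}\label{t:manifold}
Assume $(\mathbf C_1)$--$(\mathbf C_2)$.
\begin{enumerate}
\item[(i)] The set $\mathcal M=\{z_\infty(x,\theta)(0)\}\subset H^2$ is a Lipschitz graph over $(x,\theta)\in H\times\mathbb R^k$. It contains every solution of \eqref{e:char} on $[0,\infty)$ with $|X|\le N$ and $|p|\le M$.
\item[(ii)] For all $x\in\mathcal X$ and $0<T\le\infty$,
\begin{equation}\label{e:min}
V_T(x)=\min_{\theta\in\Theta}S_T(x,\theta).
\end{equation}
For each minimizing $\theta$, the control $v[z_T(x,\theta)]$ is globally optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) At $t=0$ the fixed point satisfies $X(0)=x$ and $p_j(0)=\theta_j$ for $j\le k$. For $j>k$ we have $p_j(0)=-\int_0^\infty e^{-\lambda_js}h_j\,ds$, where $h$ is the second component of $F(z_\infty)$. Since $\lambda_j-\mu\ge2L$, the Cauchy-Schwarz inequality and Lemma \ref{l:fixed} show that $(p_j(0))_{j>k}\in\ell^2$ is a Lipschitz function of $(x,\theta)$.

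A solution with $|X|\le N$ and $|p|\le M$ solves \eqref{e:trunc} and belongs to $Z_\infty$. By variation of constants in each mode, it satisfies the fixed point equation with $\theta_j=p_j(0)$. Its time translates have the same property, so it stays in $\mathcal M$.

(ii) Let $(X,p)=z_T(x,\theta)$ and $v=v[z_T(x,\theta)]$, so that $|v|\le M/2$. By Lemma \ref{l:state}(iii) and \eqref{e:N}, the state of \eqref{e:reduced} driven by $v$ is bounded by $N$. It therefore solves $\dot Y=-AY+f([Y]_N)+v$, and it equals $X$ by uniqueness. Hence, for every $\theta$,
\begin{equation}\label{e:feasible}
S_T(x,\theta)=I_T(x,v)\ge V_T(x).
\end{equation}

Now let $T<\infty$, and take an optimal pair $(X,p)$ from Proposition \ref{p:costate}. It satisfies $|p|\le M$, and hence $|X|\le N$. Since $p(T)=0$, it is the fixed point $z_T(x,\theta)$ with $\theta_j=p_j(0)$. Moreover $|\theta_j|\le\|p(0)\|\le2M$. This proves \eqref{e:min} for finite $T$.

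Splitting the cost at time $T/2$ and using \eqref{e:Tinf} and \eqref{e:CLip}, we obtain
$$|S_T(x,\theta)-S_\infty(x,\theta)|\le Ce^{-\mu T/2}+Ce^{-\alpha T/2}.$$
Thus $S_\infty(x,\cdot)$ is continuous, and \eqref{e:tail} gives \eqref{e:min} for $T=\infty$. The last assertion follows from \eqref{e:feasible}.
\end{proof}

\begin{remark}
The iteration of \cite{SvdS}, used in \cite{CWZ}, splits the spectrum at the imaginary axis and is proved to converge near the equilibrium. Here the spectrum is split at $\mu$, inside a gap that dominates the whole nonlinearity. The iteration then converges globally, and $k$ growing directions remain free. For $\nu=1$ one may take $k=\lceil 8L/(\sigma\pi^2)\rceil$.
\end{remark}

\section{Algorithm}\label{s:algorithm}
In this section, we discretize \eqref{e:min}. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$, $\sin$ or $\cos$ on real numbers. The input consists of finitely many Fourier coefficients of $x$. The constants $M,N,k$ are part of the description of the algorithm. The \emph{size} of a network is its number of nonzero weights.

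\subsection{The discrete scheme}
Let $1\le T<\infty$ and $0<\delta\le(2\mu)^{-1/2}$. Let $Q$ be the projection onto the modes with $\lambda_j\le\delta^{-2}$. Partition $\Omega\times(0,T)$ into $O(T\delta^{-9})$ boxes of side at most $\delta^3$, by a product grid aligned with the boxes in $(\mathbf C_2)$. Let $\Pi$ be the orthogonal projection of $Z_T$ onto the functions that are constant on each cell. The map $F$ preserves this finite-dimensional space.

\emph{Step 1. Choice of parameters.} Take a grid $\Theta_\delta\subset\Theta$ of mesh at most $\delta$ with $O(\delta^{-k})$ points.

\emph{Step 2. Computation of trajectories.} For each $\theta\in\Theta_\delta$, start from $z^{(0)}=0$ and perform $\lceil\log_2(1/\delta)\rceil$ iterations of
\begin{equation}\label{e:scheme}
z^{(i+1)}=\Pi Q\big(z^0(x,\theta)+G_TF(z^{(i)})\big).
\end{equation}
Denote the result by $\hat z_\theta$.

\emph{Step 3. Selection.} Choose $\hat\theta\in\Theta_\delta$ minimizing $\mathcal C_T(\hat z_\theta)$. Return $\hat V(x)=\mathcal C_T(\hat z_{\hat\theta})$ and $\hat v=v[\hat z_{\hat\theta}]$.

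\begin{prop}\label{p:scheme}
The scheme reads $O(\delta^{-2})$ Fourier coefficients of $x$ and uses at most $CT^2\delta^{-k-20}$ operations. It always returns a control with $|\hat v|\le\kappa M/2$. For $x\in\mathcal X$,
$$|\hat V(x)-V_T(x)|\le Ce^{CT}\delta,\qquad I_T(x,\hat v)\le V_T(x)+Ce^{CT}\delta .$$
\end{prop}
\begin{proof}
Let $z=z_T(x,\theta)$, with $x\in\mathcal X$ and $\theta\in\Theta$. Both $z$ and $F(z)$ are bounded in $Z_T$ by a constant. On the modes with $\lambda_j>\delta^{-2}$, the function $z^0$ has norm at most $\delta\|x\|$, and $G_T$ has norm at most $2\delta^2$. Hence $\|z-Qz\|_{Z_T}\le C\delta$.

By \eqref{e:trunc}, the first derivatives of $Qz$ in space and time have norm at most $C\delta^{-2}$ in $Z_T$. The weight $e^{-2\mu t}$ varies by a bounded factor on each cell. The Poincar\'e inequality on the cells therefore gives $\|Qz-\Pi Qz\|_{Z_T}\le C\delta$. Since $\|\Pi Q\|\le1$, we obtain
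\begin{equation}\label{e:recursion}
\|z^{(i+1)}-z\|_{Z_T}\le\tfrac12\|z^{(i)}-z\|_{Z_T}+C\delta .
\end{equation}
Thus $\|\hat z_\theta-z_T(x,\theta)\|_{Z_T}\le C\delta$. The estimate for $\hat V$ now follows from \eqref{e:CLip}, Lemma \ref{l:fixed} and \eqref{e:min}.

The controls $\hat v$ and $v[z_T(x,\hat\theta)]$ differ by at most $Ce^{\mu T}\delta$ in $L^2(0,T;H)$. By Lemma \ref{l:state}(ii)--(iii), their costs differ by at most $Ce^{CT}\delta$. The second control has cost $S_T(x,\hat\theta)\le\hat V(x)+Ce^{\mu T}\delta$. This proves the estimate for $\hat v$.

There are $n=O(T\delta^{-9})$ cells. Each entry of the matrix of $\Pi QG_T$ is a sum of $O(\delta^{-2})$ terms, which are elementary integrals of trigonometric and exponential functions. The linear maps in \eqref{e:scheme} are thus formed in $O(n^2\delta^{-2})$ operations. Each $\theta$ then requires $O(n^2\log(2/\delta))$ operations.
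\end{proof}

\subsection{Polynomial cost and deep NN approximation}

\begin{theorem}\label{t:main}
Assume $(\mathbf C_1)$--$(\mathbf C_2)$, and let $\alpha>0$, $\gamma>1$ and $\rho>0$. There is a constant $C$, depending only on the data and $\rho$, such that the following holds for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For $|x|_\infty\le\rho$, one can compute $V(x)$ with error at most $\varepsilon$, and a control $v$ with $I_\infty(x,v)\le V(x)+\varepsilon$, in at most $C\varepsilon^{-C}$ operations.
\item[(ii)] There is a ReLU network $V^{NN}$ of size at most $C\varepsilon^{-C}$, with $n\le C\varepsilon^{-C}$ inputs, such that
$$\sup_{|x|_\infty\le\rho}\big|V(x)-V^{NN}(\langle x,e_1\rangle,\dots,\langle x,e_n\rangle)\big|\le\varepsilon .$$
Its weights can be computed in at most $C\varepsilon^{-C}$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $T=1+\alpha^{-1}\log(C/\varepsilon)$, so that the tail in \eqref{e:tail} is at most $\varepsilon/2$. Then take $\delta=\varepsilon e^{-CT}/C$, with $C$ sufficiently large. Proposition \ref{p:scheme} gives (i), with $\hat v$ extended by zero after $T$.

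The scheme is a fixed composition of affine maps, truncations, polynomials in one or two bounded variables, and a final minimum. Truncations and the minimum are represented exactly by ReLU networks. The polynomials have explicit ReLU approximations of accuracy $\delta$ and size $O(\log(2/\delta))$ on bounded sets \cite[Propositions 2 and 3]{Yar}. Substituting them changes $F$ uniformly by at most $C\delta$, so \eqref{e:recursion} remains valid. It changes $\mathcal C_T$ by at most $CT\delta$. This proves (ii).
\end{proof}

\begin{remark}\label{r:undiscounted}
The exponent obtained above grows as $\alpha\to0$. Suppose, however, that \eqref{e:coercive} holds with $\alpha=0$, as it does trivially when $\mathcal U=H$. Then the assertions of Theorem \ref{t:main} about $V$ hold uniformly for $\alpha\in[0,1]$, including the undiscounted case.

Indeed, by \eqref{e:K} the feedback $v=-KBX$ is exponentially stabilizing, so $V(x)\le C\|x\|^2$. For an optimal trajectory of $I_T$, the remaining cost $g(t)=e^{-\alpha t}V_{T-t}(X(t))$ satisfies $\dot g\le-e^{-\alpha t}\|X\|^2\le-g/C$. For $\alpha\le1/C$, this bounds $V_{T-t}(X(t))$ and hence the control energy on unit intervals. The argument for case (b) of Proposition \ref{p:costate} then applies uniformly. Also $e^{-\alpha t}\|X(t)\|^2\le Ce^{-T/C}$ at some $t\in[T-1,T]$. Switching to the linear feedback at that time gives $V-V_T\le Ce^{-T/C}$, which replaces \eqref{e:tail}. For $\alpha\in[1/C,1]$ the original estimates are uniform.
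\end{remark}

\section{Approximation of the optimal controller}\label{s:controller}
In this section, we turn the algorithm into a state feedback for the game. The selection in Step 3 is discontinuous in $x$. As is usual for discontinuous feedback \cite{CLSS}, we apply it at sampling times.

Fix $T\ge1$, a tolerance $\eta>0$ and a sampling period $\tau$ with $1/\tau\in\mathbb N$. Choose $\delta$ so that the errors in Proposition \ref{p:scheme} are at most $\eta$. At time $t_i=i\tau$, the controller runs the scheme at the state $X(t_i)$, obtains $\hat v_i$, and applies
\begin{equation}\label{e:controller}
u(t)=\kappa^{-1}\hat v_i(t-t_i),\qquad t_i\le t<t_{i+1}.
\end{equation}
We allow all disturbances with values in $\mathcal U$ such that
\begin{equation}\label{e:dist}
|d|\le\rho+\gamma^{-2}|u|\quad\text{a.e. in }\Omega\times(0,\infty).
\end{equation}
This class contains every disturbance bounded by $\rho$. It also contains the response in \eqref{e:lower}, so no state feedback can guarantee less than $V(x)$ against it.

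\begin{theorem}\label{t:feedback}
Assume $(\mathbf C_1)$--$(\mathbf C_2)$, and let $\alpha>0$, $\gamma>1$, $\rho>0$ and $\varepsilon\in(0,1)$. The parameters can be chosen so that the controller \eqref{e:controller} uses at most $C\varepsilon^{-C}$ operations per unit time and
$$\int_0^\infty e^{-\alpha t}\big(\|X\|^2+\|u\|^2\big)dt\le\gamma^2\int_0^\infty e^{-\alpha t}\|d\|^2dt+V(x)+\varepsilon$$
for all $|x|_\infty\le\rho$ and all $d$ satisfying \eqref{e:dist}. Here $C$ depends only on the data and $\rho$.
\end{theorem}
\begin{proof}
We always have $|u|\le M/2$ and $|u+d|\le\rho+M$. Hence $|X|\le N$ at all times.

\emph{Step 1. One sampling interval.} Suppose that the sampled state $x$ lies in $\mathcal X$, and move the sampling time to $0$. Put $\zeta=(d+\gamma^{-2}u)1_{(0,\tau)}$, so that $u+d=\hat v+\zeta$ on $(0,\tau)$ and $|\zeta|\le\rho+M$. Define
$$E=\int_0^\tau e^{-\alpha t}\|\zeta\|^2dt,\qquad g(s)=I_T(x,\hat v+s\zeta),\quad|s|\le1 .$$
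By \eqref{e:N}, all the corresponding states are bounded by $N$. Their first and second derivatives $Y,W$ in $s$ vanish at $t=0$ and solve
$$\dot Y=(f'(X)-A)Y+\zeta,\qquad \dot W=(f'(X)-A)W+f''(X)Y^2 .$$
The energy estimate and the embedding $H^1_0\subset L^4$ give
$$\sup_t\|Y\|^2+\int_0^T\|\nabla Y\|^2dt+\sup_t\|W\|\le Ce^{CT}\Big(\int_0^\tau\|\zeta\|dt\Big)^2\le Ce^{CT}\tau E .$$
If $\tau\le e^{-CT}/C$ with $C$ large, it follows that $g''\le2\Lambda E$, where $\Lambda=\kappa^{-1}+\frac12$.

Since $\hat v$ is $\eta$-optimal, Taylor's formula gives, for $0<s\le1$,
$$-\eta\le g(-s)-g(0)\le-sg'(0)+\Lambda s^2E .$$
With $s=1/(2\Lambda)$ we get $g'(0)\le2\Lambda\eta+E/2$. Therefore
$$g(1)\le V_T(x)+(2\Lambda+1)\eta+(1+\kappa^{-1})E .$$
The last term is absorbed by the negative term in \eqref{e:square}, because $\gamma>1$. The part of $g(1)$ after time $\tau$ is at least $e^{-\alpha\tau}V_T(X(\tau))-C\tau e^{-\alpha T}$, as one sees by extending $\hat v$ by zero to $(T,T+\tau)$. Hence
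\begin{equation}\label{e:step}
\int_0^\tau e^{-\alpha t}\big(\|X\|^2+\|u\|^2-\gamma^2\|d\|^2\big)dt+e^{-\alpha\tau}V_T(X(\tau))\le V_T(x)+\tau\varepsilon',
\end{equation}
where $\varepsilon'=C(\eta/\tau+e^{-\alpha T})$. Choose $T$, then $\tau$, then $\eta$, so that $\varepsilon'\le\alpha\varepsilon/(1+\alpha)$. The numbers $e^T$, $1/\tau$ and $1/\eta$ can all be taken at most $C\varepsilon^{-C}$.

\emph{Step 2. The sampled states remain in $\mathcal X$.} Suppose that $X(t_0),\dots,X(t_i)\in\mathcal X$. By \eqref{e:dist},
$$\|u\|^2-\gamma^2\|d\|^2\ge\kappa\|u\|^2-4\rho\|u\|-4\gamma^2\rho^2 .$$
Sum \eqref{e:step} from an integer time $j\le t_i$, with the discount weights, and use $V_T\ge0$, $\varepsilon'\le1$ and Lemma \ref{l:state}(iv). We obtain
$$\int_j^{\min\{j+1,t_{i+1}\}}\|u+d\|^2dt\le C_1(1+\|X(j)\|).$$
The constant $C_1$ depends only on the data and $\rho$, and not on $r$, $M$ or $N$. We may therefore fix $r$ at the outset to be the constant $r_1\ge2\rho$ of Lemma \ref{l:state}(v), for $r_0=2\rho$ and this $C_1$. That lemma, with the input set to zero after $t_{i+1}$, gives $\|X(t_{i+1})\|\le r$. By induction, all sampled states lie in $\mathcal X$.

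\emph{Step 3. Summation.} Summing \eqref{e:step} over all intervals gives
$$J(x,u,d)\le V_T(x)+\frac{\tau\varepsilon'}{1-e^{-\alpha\tau}}\le V(x)+\Big(1+\frac1\alpha\Big)\varepsilon'\le V(x)+\varepsilon .$$
The operation count follows from Proposition \ref{p:scheme}.
\end{proof}

Since $V(0)=0$, the closed loop has discounted $L_2$-gain at most $\gamma$ on the class \eqref{e:dist}, with bias at most $\varepsilon$.

\section{Application to $H_\infty$ control of the Allen-Cahn equation}\label{s:AC}
In this section, we take $\nu=1$, $f(s)=s-s^3$ and $\mathcal U=H$. Up to a constant factor in the cost, this is the parabolic problem of \cite{CWZ}. Theorems \ref{t:main} and \ref{t:feedback} apply to it for all $\sigma,\alpha>0$ and $\gamma>1$. We show that their treatment of shocks is needed.

Let $a_j=1-\sigma\pi^2j^2/4$ be the growth rates at the origin, and let $e_1(\xi)=\cos(\pi\xi/2)$. Controls are expensive when $\gamma$ is close to $1$. We will see that very small states are steered toward the origin, while larger ones are allowed to grow. The transition is an indifference point of the type studied by Skiba \cite{Skiba}. For nonuniqueness in semilinear problems with a large tracking target, see \cite{Pighin}.

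\begin{theorem}\label{t:shock}
Suppose that $\alpha>0$ and $2a_2<\alpha<a_1$. For every sufficiently small $s_0>0$ there is $\gamma_0>1$ such that the following holds for each $\gamma\in(1,\gamma_0)$.
\begin{enumerate}
\item[(i)] The function $s\mapsto V(se_1)$ is not differentiable at some point of $(0,s_0]$.
\item[(ii)] There is $\varepsilon_0>0$ with the following property. For every locally Lipschitz feedback $u=\mathcal K(X)$, $\mathcal K:H\to H$, of at most linear growth, there is $s\in(0,s_0]$ such that the disturbance $d=-\gamma^{-2}u$ gives
$$J(se_1,u,d)>V(se_1)+\varepsilon_0 .$$
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants do not depend on $\kappa\in(0,1)$ or $s\in(0,1]$. Put
\begin{gather*}
\mathcal E=\kappa I_\infty=\int_0^\infty e^{-\alpha t}\big(\kappa\|X\|^2+\|v\|^2\big)dt,\qquad \psi(s)=\kappa V(se_1),\\
\beta=2a_1-\alpha>0,\qquad m=e^{\alpha-a_1}<1,\qquad D(s)=\beta s^2-\psi(s).
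\end{gather*}
The functions $\psi$ and $D$ are even.

\emph{Step 1. Bounds on $\psi$.} Given a pair $(X,v)$ starting at $x$, drive $X'$ from $x'$ by the control
\begin{equation}\label{e:transfer}
v'=v-2(X'-X).
\end{equation}
Then $\|X'(t)-X(t)\|\le e^{-t}\|x'-x\|$. Hence $\sqrt{\mathcal E}$ changes by at most $2\|x'-x\|$, and $\sqrt\psi$ is $2$-Lipschitz. The controls $v=-\beta X$ and $v=0$ give, respectively,
\begin{equation}\label{e:upper}
\psi(s)\le(\beta+\kappa/\beta)s^2,\qquad \psi(s)\le2\kappa/\alpha .
\end{equation}

Consider a control from $se_1$ with $\mathcal E\le Cs^2$. By Lemma \ref{l:state}(i) and \eqref{e:heat}, we have $|X|\le C_{T'}s$ on each interval $[0,T']$, since $t^{-1/4}$ is locally square integrable. Thus $y=\langle X,e_1\rangle$ and $v_1=\langle v,e_1\rangle$ satisfy
\begin{equation}\label{e:mode}
\dot y=a_1y+v_1+O_{T'}(s^3)=(\alpha-a_1)y+(v_1+\beta y)+O_{T'}(s^3).
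\end{equation}
Differentiating $\beta e^{-\alpha t}y^2$, we find for $t\le T'$ that
\begin{equation}\label{e:riccati}
\int_0^te^{-\alpha t'}v_1^2dt'=\beta s^2-\beta e^{-\alpha t}y(t)^2+\int_0^te^{-\alpha t'}(v_1+\beta y)^2dt'+O_{T'}(s^4).
\end{equation}
For some $t\le T'$ we have $e^{-\alpha t}y(t)^2\le Cs^2/(\kappa T')$. Letting $s\to0$ and then $T'\to\infty$, we obtain, for each fixed $\kappa$,
\begin{equation}\label{e:liminf}
\limsup_{s\to0}D(s)/s^2\le0 .
\end{equation}

\emph{Step 2. An inequality for nearly optimal controls.} Fix a small $\eta\in(0,1)$. Call a control from $se_1$ \emph{good} if $\mathcal E\le\psi(s)+\eta s^2$, and write $\bar y=y(1)$. Then $|\bar y|\le Cs$. We claim that, if $s$ and $\kappa$ are small in terms of $\eta$, every good control satisfies
\begin{equation}\label{e:key}
(\bar y-ms)^2\le D(\bar y)-e^\alpha D(s)+2e^\alpha\eta s^2 .
\end{equation}

Start $X'$ at time $1$ from $\bar ye_1$. Drive it by $v$ on $[1,1+T_1]$ and by \eqref{e:transfer} afterwards. The initial difference $X(1)-\bar ye_1$ is orthogonal to $e_1$, so on the first interval
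$$\|X(t)-X'(t)\|\le Cse^{a_2(t-1)}+O_{T_1}(s^3).$$
Since $2a_2<\alpha$, the square roots of the two costs on $[1,\infty)$ differ by at most
$$C\sqrt\kappa\,s+Ce^{(a_2-\alpha/2)T_1}s+O_{T_1}(s^3).$$
Choose $T_1$ large, and then $s$ and $\kappa$ small. The part of $\mathcal E$ after time $1$ is then at least $e^{-\alpha}\psi(\bar y)-\eta s^2/2$.

By \eqref{e:mode} and the Cauchy-Schwarz inequality,
$$(\bar y-ms)^2\le e^\alpha\int_0^1e^{-\alpha t}(v_1+\beta y)^2dt+O(s^4).$$
Combining these estimates with \eqref{e:riccati} at $t=1$ gives
$$\psi(s)+\eta s^2\ge\beta s^2+e^{-\alpha}\big[(\bar y-ms)^2-D(\bar y)\big]-\eta s^2,$$
which is \eqref{e:key}.

\emph{Step 3. Two separated types of controls.} We choose $\eta$ sufficiently small, then $s_0$, and then $\kappa$, so that Step 2 applies for $s\le s_0$ and $\kappa\le\min\{\beta\eta,\alpha\eta s_0^2/2\}$. By Step 1, we have $D(s)\ge-\eta s^2$ and $|D(\bar y)-D(s)|\le Cs|\bar y-s|$. Hence \eqref{e:key} yields
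$$(\bar y-ms)^2\le Cs|\bar y-s|+3e^\alpha\eta s^2 .$$
Since $m<1$, there is $c>0$, independent of the small parameters, such that every good control satisfies
\begin{equation}\label{e:separation}
|\bar y-s|\ge cs,\qquad 0<s\le s_0 .
\end{equation}
At $s=s_0$, a good control has $\mathcal E\le2\eta s_0^2$ by \eqref{e:upper}. Therefore
$$\bar y=e^{a_1}s_0+O(\sqrt\eta\,s_0+s_0^3)>s_0 .$$
On the other hand, by \eqref{e:liminf} and \eqref{e:key}, there is $s_1\in(0,s_0)$, depending on $\kappa$, at which every good control satisfies $(\bar y-ms_1)^2\le4e^\alpha\eta s_1^2$. This gives $\bar y<s_1$.

\emph{Step 4. Proof of} (ii). With $d=-\gamma^{-2}u$, the closed loop is \eqref{e:reduced} with $v=\kappa\mathcal K(X)$, and $\kappa J=\mathcal E$. The number $\bar y$ depends continuously on $s$. If (ii) failed for $\varepsilon_0=\eta s_1^2/\kappa$, these controls would be good for all $s\in[s_1,s_0]$. Then $\bar y-s$ would change sign without vanishing, by Step 3. This is impossible.

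\emph{Step 5. Proof of} (i). Let $\Sigma_\pm$ be the set of $s\in[s_1,s_0]$ that admit a minimizing sequence with $\pm(\bar y-s)\ge cs$. By Step 3, these sets are nonempty and cover the interval. They are closed, by \eqref{e:transfer} and \eqref{e:separation}. Hence they have a common point $s$.

Define $\chi$ on $[0,1]$ by
$$\chi(0)=1,\qquad \dot\chi-a_1\chi=-c_0e^{\alpha t+a_1(1-t)},$$
where $c_0>0$ is chosen so that $\chi(1)=0$, and extend it by zero. Take a pair $(X,v)$ from either minimizing sequence. The trajectory $X+h\chi e_1$ starts at $(s+h)e_1$ and is produced by the control
$$v+h(\dot\chi+\lambda_1\chi)e_1-f(X+h\chi e_1)+f(X).$$
Its cost $\mathcal E(h)\ge\psi(s+h)$ is a polynomial in $h$, with coefficients bounded along the sequence. By \eqref{e:mode},
\begin{align*}
\mathcal E'(0)&=2\int_0^1e^{-\alpha t}(\dot\chi-a_1\chi)v_1\,dt+O(s^3+\kappa s)\\
&=-2c_0(\bar y-e^{a_1}s)+O(s^3+\kappa s).
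\end{align*}
Since $\mathcal E(0)\to\psi(s)$, differentiability of $\psi$ at $s$ would force $\mathcal E'(0)\to\psi'(s)$ along both sequences. However, their slopes differ by at least $4c_0cs-O(s^3+\kappa s)$. This is positive when $s_0$ and $\kappa$ are small, and the proof is complete.
\end{proof}

\begin{remark}
For $\sigma=0.1$ we have $2a_2\approx0.026$ and $a_1\approx0.753$. This range contains both discount factors used in \cite{CWZ}, namely $\alpha\approx0.28$ and $\alpha\approx0.5$. We have not estimated $\gamma_0$, so Theorem \ref{t:shock} makes no assertion about the experiment there with $\gamma=1.2$. Part (ii) applies to every feedback given by a ReLU network of finitely many Fourier coefficients, whatever its size. Such networks approximate the value function by Theorem \ref{t:main}, while the controller of Theorem \ref{t:feedback} also uses the discontinuous selection in Step 3 of the algorithm.
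\end{remark}

\section{Conclusion}
For reaction-diffusion equations satisfying $(\mathbf C_1)$--$(\mathbf C_2)$ on an interval or a square, with matched disturbances, the stable manifold method extends to arbitrary balls of $L^\infty$ once finitely many costate coordinates are left free. Minimizing over these coordinates gives the value function exactly. It also gives an algorithm, a network and a nearly optimal controller of polynomial cost. The Allen-Cahn equation shows that the shocks covered by this construction do occur.

Several questions remain. Our exponents are large, because the search over $\theta$ is exhaustive, and we make no claim about practical running times. Proposition \ref{p:costate} does not use the spectral gap \eqref{e:gap}, so it is natural to ask for a polynomial bound on domains without such gaps. Finally, for unmatched disturbances the Hamiltonian need not be concave in the costate, and the value need not be a minimum over characteristics. We do not know whether that problem can be solved at polynomial cost.

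\begin{thebibliography}{99}
\bibitem{CL} M. D. Chekroun and H. Liu, Finite-horizon parameterizing manifolds, and applications to suboptimal control of nonlinear parabolic PDEs, Acta Appl. Math. 135 (2015).
\bibitem{Chen} G. Chen, Deep neural network approximations for the stable manifolds of the Hamilton-Jacobi-Bellman equations, arXiv:2007.15350.
\bibitem{CWZ} G. Chen, Y. Wang and Q. Zhou, Optimal $H_\infty$ control based on stable manifold of discounted Hamilton-Jacobi-Isaacs equation, arXiv:2410.02272.
\bibitem{CDOY} Y. T. Chow, J. Darbon, S. Osher and W. Yin, Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations, arXiv:1704.02524.
\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997).
\bibitem{CK} N. A. Corbin and B. Kramer, Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator, arXiv:2610.15942.
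\bibitem{DLM} J. Darbon, G. P. Langlois and T. Meng, Overcoming the curse of dimensionality for some Hamilton-Jacobi partial differential equations via neural network architectures, arXiv:1910.09045.
\bibitem{DKK} S. Dolgov, D. Kalise and K. Kunisch, Tensor decomposition methods for high-dimensional Hamilton-Jacobi-Bellman equations, SIAM J. Sci. Comput. 43 (2021).
\bibitem{FST} C. Foias, G. R. Sell and R. Temam, Inertial manifolds for nonlinear evolutionary equations, J. Differential Equations 73 (1988).
\bibitem{IK} K. Ito and K. Kunisch, Reduced-order optimal control based on approximate inertial manifolds for nonlinear dynamical systems, SIAM J. Numer. Anal. 46 (2008).
\bibitem{KKK} D. Kalise, S. Kundu and K. Kunisch, Robust feedback control of nonlinear PDEs by numerical approximation of high-dimensional Hamilton-Jacobi-Isaacs equations, arXiv:1905.06276.
\bibitem{KK} D. Kalise and K. Kunisch, Polynomial approximation of high-dimensional Hamilton-Jacobi-Bellman equations and applications to feedback control of semilinear parabolic PDEs, arXiv:1702.04400.
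\bibitem{KG} W. Kang and Q. Gong, Neural network approximations of compositional functions with applications to dynamical systems, arXiv:2012.01698.
\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, arXiv:2312.11981.
\bibitem{KW} K. Kunisch and D. Walter, Semiglobal optimal feedback stabilization of autonomous systems via deep neural network approximation, arXiv:2002.08625.
\bibitem{LS} S. Lanthaler and A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.
\bibitem{Mielke} A. Mielke, Essential manifolds for an elliptic problem in an infinite strip, J. Differential Equations 110 (1994).
\bibitem{Mik} M. Miklav\v ci\v c, A sharp condition for existence of an inertial manifold, J. Dynam. Differential Equations 3 (1991).
\bibitem{NGK} T. Nakamura-Zimmerer, Q. Gong and W. Kang, Adaptive deep learning for high-dimensional Hamilton-Jacobi-Bellman equations, SIAM J. Sci. Comput. 43 (2021).
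\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013), 681--703.
\bibitem{Pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, J. Eur. Math. Soc. 25 (2023).
\bibitem{PZ} A. Porretta and E. Zuazua, Long time versus steady state optimal control, SIAM J. Control Optim. 51 (2013).
\bibitem{RZ} C. Reisinger and Y. Zhang, Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems, arXiv:1903.06652.
\bibitem{SvdS} N. Sakamoto and A. J. van der Schaft, Analytical approximation methods for the stabilizing solution of the Hamilton-Jacobi equation, IEEE Trans. Automat. Control 53 (2008).
\bibitem{vdS} A. J. van der Schaft, On a state space approach to nonlinear $H_\infty$ control, Systems Control Lett. 16 (1991).
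\bibitem{Skiba} A. K. Skiba, Optimal growth with a convex-concave production function, Econometrica 46 (1978).
\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017).
\bibitem{YD} I. Yegorov and P. Dower, Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton-Jacobi equations, arXiv:1711.03314.
\bibitem{Zelik} S. Zelik, Inertial manifolds and finite-dimensional reduction for dissipative PDEs, Proc. Roy. Soc. Edinburgh Sect. A 144 (2014).
\end{thebibliography}
\end{document}
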